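# Decentralized Detection with Independent Sensors: An Approximation Scheme with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the *decentralized detection* problem with conditionally independent, non-identical sensors can be approximated. The fusion center in this problem is a naive Bayes classifier, so its discriminant is additive, and weak evidence affects the error only through its total discriminative power. We turn this asymptotic principle into a deterministic algorithm that finds sensor rules within $\varepsilon$ of the minimum misclassification probability in time $2^{O(\varepsilon^{-1/2}\ln^3(1/\varepsilon))}n^{O(1)}$, where $n$ is the input length. The algorithm also solves budgeted feature selection for the naive Bayes classifier. Under the exponential time hypothesis the exponent $1/2$ cannot be lowered, even for sensors with six messages. Unless P = NP, there is no approximation of the error within a constant factor, and no scheme polynomial in $1/\varepsilon$ even for one-bit sensors.

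## 1 INTRODUCTION

*Decentralized detection*, introduced by Tenney and Sandell [20], is the basic model of classification under a communication constraint. Each of $\kappa$ sensors makes an observation and sends one of $D$ messages to a fusion center, which chooses between two classes. The designer must select the sensor rules so as to minimize the misclassification probability.

We consider the standard case, in which the observations are independent given the class. Each sensor should then compare its likelihood ratio with thresholds [22]. The best thresholds of different sensors are coupled, however, and exhaustive search takes time exponential in $\kappa$. Can a nearly optimal combination be found in polynomial time, and how must the time depend on the accuracy? To our knowledge, neither an approximation scheme nor hardness of approximation has been established for this problem.

Our starting point is the analysis of Bayesian network classifiers by Pavlenko and von Rosen [18]. They write the discriminant as a sum over a growing number of independent blocks, each of them weak. Its limiting error then depends on the block distributions only through the sum of their *discriminative powers*. For a designer this means that exponentially many choices for the weak sensors collapse into a few additive statistics, which can be optimized by dynamic programming. We prove a finite version of this principle that also allows rare but strong evidence. We then show that small relative losses of information do not accumulate over the blocks. Together these facts give the running time stated above (Theorem 1).

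In addition, we prove lower bounds. Theorem 2 shows that the exponent of $1/\varepsilon$ is optimal and that additive accuracy cannot be replaced by relative accuracy. Theorem 3 excludes a fully polynomial scheme for one-bit sensors.

## 2 OVERVIEW OF THE DESIGN PROBLEM

A *block* $E=(P,Q)$ is a pair of class-conditional distributions on a finite set. Outcomes with $P=Q=0$ are ignored. We write $E\otimes F$ for two blocks observed independently given the class. With priors $\pi_1,\pi_2$, the Bayes risk is

$$\mathcal R(E)=\sum_x\min\{\pi_1P(x),\pi_2Q(x)\}.$$

For a product it is attained by comparing the additive discriminant $\sum_i\ln(P_i/Q_i)$ with $\ln(\pi_2/\pi_1)$. We describe an outcome by its mass and its strength,

$$m=\frac{P+Q}2,\qquad u=\frac{P-Q}{P+Q},$$

so that $P=m(1+u)$, $Q=m(1-u)$, $\sum m=1$ and $\sum mu=0$.

An instance of the *design problem* consists of the priors, a budget, and $\kappa$ finite *menus* of blocks, each block having a nonnegative cost. All numbers are rational and occupy $n$ bits in total. A *design* takes one block from each menu, and its risk is the risk of their product. It is feasible if its cost is within the budget. We assume that a feasible design exists and denote the least feasible risk by $\mathcal R^*$. A feasible design with risk at most $\mathcal R^*+\varepsilon$ is *$\varepsilon$-optimal*.

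Decentralized detection with fixed $D$ is a special case. Fix the fusion rule and all sensors but one. Sending a given message on observation $x$ then contributes $m(x)$ times an affine function of $u(x)$ to the risk. Hence some optimal rule divides the range of $u$ into at most $D$ intervals. These rules form a menu of polynomial size, with zero costs. Feature selection for naive Bayes is another special case: each menu contains a feature, or a block of features, at its price, and an uninformative block at price zero.

The usual numerical methods for detection improve one sensor at a time and need not reach a global optimum [19,22]. For many identical sensors, identical rules attain the best error exponent [21]. The NP-hardness theorem of Tsitsiklis and Athans [23] concerns dependent observations. In feature selection, ranking independent features individually can fail [4]. Greedy selection has a $1-1/e$ guarantee for information gain [11], which is a different objective. For the Bayes risk itself, [24] proves hardness of the exact problem and proposes a heuristic.

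Much more is known about *evaluating* one design, which for equal priors means computing the total variation distance between two product distributions. This is #P-complete [3], but it has a deterministic fully polynomial approximation scheme [7], a linear time approximation [1], and a formula accurate up to constants [2]. Theorems 2 and 3 separate design from evaluation.

Several of our tools have precedents. Error limits for many weak blocks go back to [15], and Hellinger transforms and the Gaussian and Poisson parts of an experiment are treated in [12]. Fourier, Poisson and Gaussian approximations were used for stochastic optimization in [13,14,5]. The closest of these to our problem are [13,14], which optimize expected utilities of nonnegative sums in time $n^{\mathrm{poly}(1/\varepsilon)}$. Merging outcomes with similar likelihood ratios is used in [7], and its quadratic accuracy is known in channel quantization [10].

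## 3 A FRAMEWORK FOR MANY BLOCKS

Throughout Sections 3 and 4, $1/\varepsilon\ge10$ is an integer, and $C$ and the implied constants are absolute. We measure discriminative power by

$$\mathcal J(E)=\sum mu^2\in[0,1].$$

For uniformly small $u$ this is asymptotically a quarter of the cross-entropy distance used in [18]. The power of a collection of blocks is the sum of their powers. Since $\sum\sqrt{PQ}=\sum m\sqrt{1-u^2}\le1-\mathcal J/2$, we have

$$\mathcal R\Big(\bigotimes_iE_i\Big)\le\frac12\exp\Big(-\frac12\sum_i\mathcal J(E_i)\Big).\tag{1}$$

We first replace a product of weak blocks by an object that depends on them additively. Put $\rho=\varepsilon^5$ and $\omega=\varepsilon^{14}$. To *adjust* a block, replace each outcome having $|u|<\rho$ by one of strength $\rho$ and mass $mu^2/\rho^2$, and keep the other outcomes. This preserves $\sum mu^2$.

A group of blocks is *light* if its power is at most $2\omega$. The adjusted outcomes of a light group have total mass at most $2\omega/\rho^2=2\varepsilon^4$. The *pool* of the group is the single block consisting of all these outcomes and one *remainder* outcome, which brings both $P$ and $Q$ to total mass one.

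**Lemma 1:** *Suppose that a product contains disjoint light groups of total power $J$. Replacing each of them by its pool changes the risk by at most $\varepsilon+C\varepsilon^2J$.*

**Proof:** Put $z=\frac12+\mathrm it$ and $\phi_E(t)=\sum P^zQ^{1-z}$. This transform is multiplicative over products, and $|\phi_E|\le1$. The identity $\min(a,b)=\sqrt{ab}\,e^{-|\ln(a/b)|/2}$ and the characteristic function of the Cauchy distribution give

$$\mathcal R(E)=\int\pi_1^z\pi_2^{1-z}\phi_E(t)\,\frac{dt}{2\pi(\frac14+t^2)}.\tag{2}$$

The range $|t|>1/\varepsilon$ contributes at most $\varepsilon$ to a difference of two risks. Let therefore $|t|\le1/\varepsilon$.

We have $1-\phi_E=\sum m\psi(u)$, where

$$\psi(u)=1+(2z-1)u-(1+u)^z(1-u)^{1-z}.$$

Here $\psi(0)=\psi'(0)=0$ and $\psi''(u)=(1+4t^2)(1+u)^{z-2}(1-u)^{-z-1}$. Taylor's formula for $|u|\le\frac12$, and the bound $|\psi|\le2+2|t|$ elsewhere, yield

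$$|\psi(u)|\le C\varepsilon^{-2}u^2\quad(|u|\le1),\qquad
\Big|\psi(u)-\tfrac12(1+4t^2)u^2\Big|\le C\varepsilon^{-3}|u|^3\quad(|u|\le\tfrac12).\tag{3}$$

Consider one light group, of power $J_0$, with transforms $\phi_i$. We pass from its transform to that of its pool in three steps. First, telescoping gives

$$\Big|\prod_i\phi_i-1+\sum_i(1-\phi_i)\Big|\le\Big(\sum_i|1-\phi_i|\Big)^2\le C\varepsilon^{-4}J_0^2.$$

Second, adjustment preserves the quadratic term in (3), so it changes $\sum m\psi(u)$ by at most $C\varepsilon^{-3}\rho J_0$. Third, the remainder has $m\ge\frac12$ and $|mu|\le J_0/\rho$, so its term is at most $C\varepsilon^{-2}J_0^2/\rho^2$ in absolute value.

All three errors are $O(\varepsilon^2J_0)$. Since all transforms are bounded by one, the errors of different groups at most add. Now apply (2). ∎

**Example:** The strong outcomes cannot also be summarized by their power. Take equal priors, total power $J$, and let $\kappa\to\infty$. Blocks with $u=\pm\sqrt{J/\kappa}$ give the Gaussian risk $\Phi(-\sqrt J)$ of [18]. Blocks that reveal the class with probability $J/\kappa$, and otherwise say nothing, give $e^{-J}/2$. For $J=1/4$ these risks are $0.309$ and $0.389$. For $J=4$ they are $0.023$ and $0.009$, so even their order depends on $J$.

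We next compare blocks by their usefulness in an arbitrary context. For $s\in[-1,1]$ define

$$V_E(s)=\sum m|u-s|-|s|=\frac12\sum|(1-s)P-(1+s)Q|-|s|.$$

This function is nonnegative and 2-Lipschitz, and merging outcomes cannot increase it. Changing the entries of $(P,Q)$ by a total of $\tau$ changes it by at most $\tau$. For another block $G=(P',Q')$, put $a_y=\pi_1P'(y)$ and $b_y=\pi_2Q'(y)$. From $\min(a,b)=(a+b-|a-b|)/2$ we get

$$\mathcal R(E\otimes G)=\mathcal R(G)-\frac12\sum_y(a_y+b_y)\,V_E\Big(\frac{b_y-a_y}{a_y+b_y}\Big),\qquad\sum_y(a_y+b_y)=1.\tag{4}$$

Call $F$ a *$(\delta,\tau)$-substitute* for $E$ if $V_F\ge(1-\delta)V_E-\tau$ everywhere. In the following bound, only the absolute loss $\tau$ is multiplied by the number of blocks.

**Lemma 2:** *Let $0<\delta\le\frac12$, and let $F_i$ be a $(\delta,\tau)$-substitute for $E_i$, $i=1,\dots,M$. Then*

$$\mathcal R\Big(\bigotimes_iF_i\Big)\le\mathcal R\Big(\bigotimes_iE_i\Big)+50\,\delta\ln(1/\delta)+M\tau.$$

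**Proof:** Let $E^t$ be the block $E$ with its outcome erased with probability $t$, and put $g(t)=\mathcal R(\bigotimes E_i^t)$. Erasure multiplies both $V$ and $\mathcal J$ by $1-t$. Exchanging one factor at a time in (4) gives $\mathcal R(\bigotimes F_i)\le g(\delta)+M\tau$.

Let $J=\sum\mathcal J(E_i)$. If $J\ge4\ln(1/\delta)$, then $g(\delta)\le\delta/2$ by (1), and we are done. Assume the contrary.

Write $\mathcal R(S)$ for the risk of the blocks $E_i$, $i\in S$. Let $P$ be their joint distribution in class 1, and let $A$ be the region where their Bayes rule chooses class 1. A classifier lacking block $i$ can draw $x_i$ from $Q_i$ and then use $A$. Its error in class 2 is unchanged, so

$$\mathcal R(S\setminus i)-\mathcal R(S)\le\pi_1\sum_{x\in A}(P_i-Q_i)(x_i)\prod_{j\in S\setminus i}P_j(x_j)\le\pi_1\mathsf E_P[\mathbf 1_AY_i].$$

Here $Y_i=2u_i/(1+u_i)$ if $u_i\ge-\frac12$, and $Y_i=0$ otherwise. The second inequality drops only nonpositive terms. The $Y_i$ are independent, and

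$$\mathsf E_PY_i=\sum_{u<-1/2}2m|u|\in[0,4\mathcal J(E_i)],\qquad
\mathsf E_PY_i^2=\sum_{u\ge-1/2}\frac{4mu^2}{1+u}\le8\mathcal J(E_i).$$

Consequently

$$\sum_{i\in S}\big(\mathcal R(S\setminus i)-\mathcal R(S)\big)\le\mathsf E_P\Big|\sum_{i\in S}Y_i\Big|\le\sqrt{8J}+4J.$$

If $S_t$ is the random set of unerased blocks, then $g(t)=\mathsf E\,\mathcal R(S_t)$. For $t\le\delta$ it follows that

$$g'(t)=\frac1{1-t}\,\mathsf E\sum_{i\in S_t}\big(\mathcal R(S_t\setminus i)-\mathcal R(S_t)\big)\le2(\sqrt{8J}+4J)\le50\ln(1/\delta).$$

Integration over $[0,\delta]$ completes the proof. ∎

Substitutes with few outcomes are obtained by thresholding. For a finite set $\Theta$, let $E/\Theta$ be the block that reports only the signs of $u-\theta$, $\theta\in\Theta$. It has at most $2|\Theta|+1$ outcomes, which we call *cells*.

**Lemma 3:** *Let $0<\eta\le\frac12$, and let $1/\tau$ be a positive integer. For every block $E$ there is a set $\Theta\subseteq\tau\mathbb Z\cap[-1,1]$ with $|\Theta|\le16\eta^{-1}\ln(2/\tau)$ such that $E/\Theta$ is an $(\eta^2,3\tau)$-substitute for $E$.*

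**Proof:** For $s\ge0$ we have $V(s):=V_E(s)=2\sum m(u-s)_+$. Put $W(s)=2\sum_{u>s}m$. Both functions are nonincreasing, and $V\le W\le2$.

Group the grid points $s\ge0$ with $V(s)\ge\tau$ according to the pair $(\lfloor\log_{1+\eta}V(s)\rfloor,\lfloor\log_{1+\eta}W(s)\rfloor)$. By monotonicity there are at most $2\log_{1+\eta}(2/\tau)+4$ groups. Put the smallest point $\theta$ of each group in $\Theta$. For $s$ in that group,

$$V_{E/\Theta}(s)\ge2\sum_{u>\theta}m(u-s)=V(\theta)-W(\theta)(s-\theta).$$

Convexity gives $V(\theta)-V(s)\ge W(s)(s-\theta)$. Therefore

$$V(s)-V_{E/\Theta}(s)\le(W(\theta)-W(s))(s-\theta)\le\eta W(s)(s-\theta)\le\eta(V(\theta)-V(s))\le\eta^2V(s).$$

Treat $s\le0$ symmetrically. Then $V_{E/\Theta}-(1-\eta^2)V\ge-\tau$ on the whole grid. This difference is 4-Lipschitz, so it is at least $-3\tau$ everywhere. ∎

## 4 SEARCHING FOR A NEARLY OPTIMAL DESIGN

We order the menus as $1,\dots,\kappa$ and consider partial designs on intervals of menus, allowing empty intervals. The additive statistics of a pool are handled by geometric rounding, as for approximate Pareto sets [17]. Rounding along a balanced tree keeps the dimension out of the exponent of $n$.

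**Lemma 4:** *Let every menu item carry a rational vector in $[0,1]^r$, and let $0<\xi\le\frac12$. For any interval, a list of designs with the following property can be computed in time $(r/\xi)^{O(r)}$ times a polynomial in the input length. For every design whose vector sum lies in $[0,1]^r$, some listed design costs no more and has a sum within $4\xi$ in each coordinate.*

**Proof:** Round all coordinates down to multiples of $\xi/\kappa$. This changes each sum by at most $\xi$. Place the menus at the leaves of a balanced binary tree with $h=O(\ln3\kappa)$ levels. At each internal node form all pairs of designs from the lists of its children.

At every node, call two rounded sums equivalent if, in each coordinate, they are both zero or lie between the same consecutive powers of $1+\xi/h$. Keep a cheapest design in each class. By induction, every design has a representative at the root that costs no more and whose rounded sum agrees with its own within a factor $(1+\xi/h)^h\le1+2\xi$. This gives the stated accuracy.

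Nonzero coordinates lie in $[\xi/\kappa,\kappa]$, so there are $(\xi^{-1}\ln3\kappa)^{O(r)}$ classes. The inequality $(\ln3\kappa)^k\le3\kappa\,k^k$ gives the running time. ∎

Add to each menu an uninformative block whose cost is the least cost in that menu. Such a block can afterwards be replaced by a cheapest original item without raising the cost or the risk.

Let $L=2\ln(1/\varepsilon)$, and let $M=2^K$ be the least power of two with $M\ge2(L+1)/\omega+1$. Set

$$\eta=\frac{\sqrt\varepsilon}L,\qquad\tau=\frac\varepsilon{M(K+1)},\qquad d=\lceil16\eta^{-1}\ln(2/\tau)\rceil,\qquad\xi=\frac\tau{100d}.$$

Thus $K=O(L)$, $M\omega=O(L)$, $d=O(\varepsilon^{-1/2}L^2)$ and $\ln(1/\xi)=O(L)$. Below, $\Theta$ ranges over all sets of at most $d$ points of $\tau\mathbb Z\cap[-1,1]$.

A *table* is a block with $2d+2$ outcomes, some possibly null. A *record* for an interval is a design on that interval together with a table. To *prune* a list of records, group them by the entries of their tables rounded down to multiples of $\xi$, and keep a cheapest record in each group. The retained record keeps its exact table.

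For every interval $I$, the algorithm builds and prunes lists at levels $0,\dots,K$.

1. **Level 0, single blocks.** If $I$ is a single menu, include $(E,E/\Theta)$ for every item $E$ and every $\Theta$.
2. **Level 0, pools.** For every $\Theta$, restrict the menus to items of power at most $\omega$. Attach to each item a vector of dimension $4d+3$, listing its power and the $P$- and $Q$-masses of its adjusted outcomes in each cell. Apply Lemma 4, and retain the listed designs of power at most $2\omega$. The table of such a design is its pool, with the adjusted outcomes merged by cells and the remainder kept separate.
3. **Level $l+1$.** Take every split of $I$ into two consecutive intervals, every pair of level $l$ records for them, and every $\Theta$. Join the two designs. If their tables are $F$ and $F'$, give the joined design the table $(F\otimes F')/\Theta$.
4. **Output.** Among the feasible level $K$ records for the full interval, choose one whose table has the least risk, and return its design.

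We first show that a table cannot understate the risk of its design by much. The table of a level $K$ record is obtained by merging outcomes in a product of $M$ pieces. Each piece is a block of that record's design, or the pool of a light group of its blocks. Merging cannot lower the risk, and the pooled power is at most $2M\omega=O(L)$. Lemma 1 therefore gives

$$\mathcal R(\text{design})\le\mathcal R(\text{table})+O(\varepsilon).\tag{5}$$

We next show that a good feasible record survives. Take an optimal design. If its power exceeds $L$, keep its shortest prefix of power greater than $L$, and make the remaining blocks uninformative. By (1) the risk is then at most $\varepsilon/2$. In either case we have a feasible *reference design* of power at most $L+1$ and risk at most $\mathcal R^*+\varepsilon$.

Cut the reference design from left to right, taking alternately a maximal, possibly empty, run of power at most $\omega$ and a single block. A run and the block following it have power greater than $\omega$. Hence there are at most $M$ pieces, and we add empty runs to obtain exactly $M$. Replace each run by its pool. By Lemma 1, the product of the resulting pieces has risk at most $\mathcal R^*+O(\varepsilon)$.

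For each piece choose $\Theta$ by Lemma 3. For a pool, keeping the remainder separate can only increase $V$. Lemma 4 supplies a design for the run that costs no more and has power at most $\omega+4\xi\le2\omega$. Its table differs from the desired one by a total of at most $2(4d+2)\cdot4\xi$, including the remainder. For either kind of piece, pruning changes the table by a further total of at most $(4d+4)\xi$. These errors sum to at most $\tau$. Thus each piece has a level 0 record of no greater cost whose table is an $(\eta^2,4\tau)$-substitute for it.

Join these records in adjacent pairs, and continue for $K$ levels. At each join, Lemma 3 and pruning provide a record of no greater total cost whose table is an $(\eta^2,4\tau)$-substitute for the product of the two tables below it. The last record is feasible. Applying Lemma 2 once at each of the $K+1$ levels, we find that its table has risk at most

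$$\mathcal R^*+O(\varepsilon)+(K+1)\big(50\eta^2\ln\eta^{-2}+4M\tau\big)=\mathcal R^*+O(\varepsilon).$$

The table selected in step 4 is at least as good. By (5), the returned design is $O(\varepsilon)$-optimal.

There are $O(\kappa^3)$ splits of intervals, at most $(2/\tau+2)^d$ sets $\Theta$, and at most $(1/\xi+1)^{4d+4}$ records in a pruned list. The last two numbers, and the exponential factor in Lemma 4, are $2^{O(dL)}$. A common denominator of a table is the product of those of its pieces, so all numbers have length polynomial in $n$ and $1/\varepsilon$. Rescaling $\varepsilon$ by a constant, we have proved the following.

**Theorem 1:** *For every $0<\varepsilon\le\frac12$, an $\varepsilon$-optimal solution of the design problem can be found deterministically in time*

$$2^{O(\varepsilon^{-1/2}\ln^3(1/\varepsilon))}\,n^{O(1)}.$$

*In particular, this holds for decentralized detection with conditionally independent sensors and any fixed number of messages, and for budgeted feature selection in the two-class naive Bayes model.*

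The budget is respected exactly, and no assumption is made on the strength or similarity of the sensors.

## 5 LOWER BOUNDS FOR DECENTRALIZED DETECTION

We use two published results. The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$ [9]. The short PCP of [6], followed by the linear-size reduction to bounded occurrence in [16], gives constants $\gamma>0$ and $B$ and a polynomial time reduction with these properties:

- A formula with $N_0$ clauses is mapped to one with $N\le N_0(\ln N_0)^{O(1)}$ clauses.
- Each new clause has three distinct variables, and each variable occurs in between one and $B$ clauses.
- Satisfiable formulas remain satisfiable. For the others, every assignment violates at least $\gamma N$ of the new clauses.

Take such a formula, with $v$ variables. Number its literals $\ell=1,\dots,2v$, and put $\Gamma_\ell=\{3\ell,3\ell+1\}$ and $Y=6v+2$. Every sensor has six messages. It observes either a silent letter $*$ or an integer, as follows.

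- The sensor of a variable with literals $\ell,\bar\ell$ has the integers $\Gamma_\ell\cup\Gamma_{\bar\ell}\cup\{-1,1\}$.
- The sensor of a clause has the integers in $-\Gamma_\ell$ for its three literals.
- For every integer $y\in[-Y,Y]$ there is an auxiliary sensor whose only integer is $y$.

The number of sensors is $\kappa=\Theta(N)$, and $Y\le\kappa$.

Fix a rational $\lambda>1$. At sensor $i$ give $*$ weight 1 in both classes. Give an integer $y$ weight $\lambda^{4Y+y}/\kappa$ in class 1 and $\lambda^{-4Y-y}/\kappa$ in class 2. Let $Z_i,Z_i'$ be the two normalizing sums. Choose

$$\pi_1=c\lambda^{-8Y}\prod_iZ_i,\qquad\pi_2=c\lambda^{8Y}\prod_iZ_i',$$

with $c$ determined by $\pi_1+\pi_2=1$. An observation vector $x$ with non-silent entries $y_1,\dots,y_k$ then satisfies

$$\pi_1P(x)=c\kappa^{-k}\lambda^{s(x)},\qquad\pi_2Q(x)=c\kappa^{-k}\lambda^{-s(x)},\qquad s(x)=4Y(k-2)+\sum_jy_j.\tag{6}$$

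The score $s(x)$ is negative for $k\le1$ and positive for $k\ge3$.

Let $\mathcal R_0$ be the risk of a classifier that sees all of $x$. The risk of any decision rule exceeds $\mathcal R_0$ by the sum of $c\kappa^{-k}(\lambda^{|s|}-\lambda^{-|s|})$ over the vectors it decides against the sign of $s$. Put

$$\Upsilon=c\kappa^{-2}(\lambda-\lambda^{-1}).$$

A wrong decision with $s\ne0$ costs at least $\Upsilon$ if $k=2$, and at least $\kappa\Upsilon$ if $k=1$.

Suppose that the formula is satisfiable. Let each variable sensor merge the two letters $\Gamma_\ell$ of its false literal. Let each clause sensor merge $-\Gamma_\ell$ for one of its true literals. All other letters are reported separately. The fusion center knows $k$, so only $k=2$ matters. If at most one of the two messages is ambiguous, the score is confined to two consecutive integers. If both are ambiguous, the score can take both strict signs only for a pair $\Gamma_\ell,-\Gamma_\ell$, and no such pair is merged. Hence this design has risk $\mathcal R_0$.

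Conversely, consider any design. Each variable or clause sensor has seven letters, so it merges some pair. Fix one such pair for each of them. Call the sensor *irregular* if this pair is not of the form $\pm\Gamma_\ell$. A *conflict* is a variable sensor with pair $\Gamma_\ell$ together with a clause sensor with pair $-\Gamma_\ell$. Let $t\le\kappa$ be the number of irregular sensors plus the number of conflicts. Each of these gives two observation vectors with identical messages and opposite signs, all sensors not mentioned being silent.

- In a conflict, the two sensors can produce the scores $-1$ and $1$.
- If a sensor merges integers $y$ and $y'\ge y+2$, activate the auxiliary sensor at $-y-1$. The scores are $-1$ and at least $1$.
- If a sensor merges $*$ and $y$, activate the auxiliary sensor at $Y$. The scores are $-3Y$ and at least $1$.

If the vector in which only the auxiliary sensor at $Y$ is active is decided wrongly, it costs at least $\kappa\Upsilon\ge t\Upsilon$. Otherwise we obtain $t$ wrong decisions with $k=2$. They are distinct, because their sets of active sensors differ. In both cases

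$$\mathcal R\ge\mathcal R_0+t\Upsilon.\tag{7}$$

Read off an assignment by making $\ell$ false when the pair of its variable sensor is $\Gamma_\ell$, and setting the other variables arbitrarily. A violated clause has an irregular sensor, contains a variable with an irregular sensor, or is in a conflict. So at most $Bt$ clauses are violated.

We now make two choices of $\lambda$. First let $\lambda=1+1/\kappa$. Then $\lambda^{8Y}\le e^8$ and $Z_i,Z_i'\le1+6e^5/\kappa$. Thus $c$ is bounded below by a positive constant, and $\Upsilon=\Omega(N^{-3})$. Put $\varepsilon=\Upsilon\gamma N/(2B)=\Omega(N^{-2})$. For a satisfiable formula, (7) shows that an $\varepsilon$-optimal design yields an assignment violating fewer than $\gamma N$ clauses. For an unsatisfiable one there is no such assignment. A running time $2^{O(\varepsilon^{-\beta})}n^{O(1)}$ with $\beta<\frac12$ would therefore decide satisfiability in time $2^{o(N_0)}$.

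Next let $\lambda=2^{\kappa^a}$ for a fixed integer $a$, so that $n=O(\kappa^{a+2})$. By (6), $\mathcal R_0\le c(1+6/\kappa)^\kappa\le ce^6$. By (7), every design of risk less than $\Upsilon$ yields a satisfying assignment. Given $\beta<1$, choose $a$ with $\beta(a+2)<a$. Then $\Upsilon/\mathcal R_0>2^{n^\beta}$ for large $\kappa$. This establishes

**Theorem 2:** *Consider decentralized detection with conditionally independent sensors, each having six messages and at most seven possible observations.*

*(a) Under ETH, no algorithm finds an $\varepsilon$-optimal design in time $2^{O(\varepsilon^{-\beta})}n^{O(1)}$ for any constant $\beta<\frac12$.*

*(b) For every constant $\beta<1$, it is NP-hard to find a design of risk at most $2^{n^\beta}\mathcal R^*$.*

*(c) It is NP-hard to decide whether $\mathcal R^*$ equals the centralized Bayes risk.*

One-bit sensors need a different construction. We reduce from the maximum cut problem, which is NP-hard [8]. Given a graph with a large number $N$ of vertices, take $2N$ distinct primes in $(X,2X)$, where $X=O(N^2)$ is an integer. Divide them by $X$, and give each vertex $i$ two of the resulting numbers, $a_i<a_i'$. Products of two different numbers are all distinct. They lie in $\Delta\mathbb Z\cap(1,4)$, where $\Delta=X^{-2}$.

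Let $\chi(z)=1$ if $z=a_ia_j'$ for adjacent vertices $i,j$, and $\chi(z)=0$ otherwise. Define $f_0(z)=1/z$ on $[1,5]$ and $f_0(z)=(10-z)_+/25$ for $z\ge5$. Put

$$f(z)=f_0(z)+\zeta\chi(z)/z,\qquad\zeta=\Delta^2/125.$$

The function $f_0$ is convex, and $f_0''\ge2/125$ on $[1,5]$. Hence the numbers

$$c_w=\frac{f(w-\Delta)-2f(w)+f(w+\Delta)}{\Delta},\qquad w\in\Delta\mathbb Z\cap(1,10],$$

are nonnegative. Summation by parts gives $\sum c_w\le1$ and, at grid points $z\ge1$,

$$f(z)=\sum_wc_w(w-z)_+.\tag{8}$$

Set $\Lambda=10^6$, $\mu=\zeta/N^4$ and $\pi_2=\Lambda^2\pi_1$. For each $w$ introduce a binary auxiliary sensor, which *fires* with class probabilities $\mu c_w(w,1)$. The sensor of vertex $i$ has three letters. The first two have class probabilities

$$\mu^2(\Lambda a_i,\,a_i^2)\qquad\text{and}\qquad\mu^2\big(\Lambda(a_i'-a_i),\,a_i'^2-a_i^2\big),$$

and the third takes the remaining mass. Their likelihood ratios decrease in this order. By Section 2, some optimal design lets the auxiliary sensors report their observations, and lets vertex $i$ fire with probabilities $\mu^2(\Lambda a,a^2)$ for some $a\in\{a_i,a_i'\}$. Such designs correspond to cuts.

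The risk of such a design is $\pi_1-\pi_1\sum_x(P(x)-\Lambda^2Q(x))_+$, the sum being over message vectors. Suppose that $p$ vertex sensors and $q$ auxiliary sensors fire. A sensor that does not fire has likelihood ratio at most one, so $P/Q\le\Lambda^p10^q$. The summand therefore vanishes when $p\le1$ and $q\le5$, and when $(p,q)=(2,0)$. All remaining cases except $(2,1)$ have total probability $O(N^3\mu^6)$.

In the case $(2,1)$, let $z$ be the product of the two chosen numbers. The sensors that do not fire contribute a factor $1-O(\mu)$ in each class. The summand is thus $\Lambda^2\mu^5c_w\,[z(w-z)_++O(\mu)]$. By (8) and $zf(z)=1+\zeta\chi(z)$, a cut with $k$ edges has risk

$$\pi_1-\pi_2\mu^5\Big[\binom N2+\zeta k+O(\zeta/N)\Big].\tag{9}$$

The risk of an arbitrary one-bit design can be computed within $O(\mu^6)$ in polynomial time, by summing over the message vectors that differ from the most likely one in at most five places. Hence, by (9), an $\varepsilon$-optimal design with $\varepsilon=\pi_2\mu^5\zeta/4$ determines the size of a maximum cut. Since $1/\varepsilon$ is polynomial in $N$, we obtain

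**Theorem 3:** *Unless P = NP, no algorithm finds an $\varepsilon$-optimal design in time polynomial in $n$ and $1/\varepsilon$, even for conditionally independent one-bit sensors with at most three possible observations each.*

## 6 Conclusions and further questions

We used the additivity of the naive Bayes discriminant to search over sensor designs. Weak evidence is summarized by its discriminative power, rare strong evidence by its total mass in a few cells, and the relative losses from coarsening do not accumulate over the sensors. This gives an approximation scheme whose polynomial degree does not depend on the accuracy. Under ETH, its dependence on $\varepsilon$ is optimal up to a factor $\varepsilon^{-o(1)}$ in the exponent.

The matching lower bound uses six messages. For one-bit sensors we have an approximation scheme and have excluded a fully polynomial one, but we have not determined the best exponent, nor have we done so for feature selection alone. Other directions are more than two classes, sensors chosen sequentially, and distributions estimated from samples, where the bias of the estimated discriminative power found in [18] would have to enter the design.
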